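\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\nl}{null}
\DeclareMathOperator{\ran}{range}

\title{A Short Proof of the Existence Criterion for LU Factorizations\\ of Matrices of Arbitrary Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Okunev and Johnson determined which square matrices over a field can be written as $A=LU$, with no permutations and with possibly singular triangular factors. Darve expressed their criterion in terms of nullities. We give a short proof of this theorem, valid also for rectangular matrices, that consists of one dimension count and one induction on the rank. The induction removes the \emph{last} column of $L$ and the \emph{last} row of $U$. This leaves untouched every entry on which the hypothesis still depends, so the proof needs no pivots, no case analysis and no normal form. The factorization it produces is rank revealing. We also recover Darve's sparsity bounds and, for square matrices, the criteria for a unit triangular factor.
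\end{abstract}

\noindent\textbf{Keywords:} LU factorization, Singular matrices, Nullity, Rank-one reduction, Rank-revealing factorization

\bigskip

An invertible matrix is the product of a lower and an upper triangular matrix exactly when none of its leading principal minors vanishes. For singular matrices these minors do not decide the question. The answer was found by Okunev and Johnson~\cite{OJ,JO}. In the form given by Darve~\cite[Theorem~2.5]{Darve}, a square matrix $A$ factors as $LU$ if and only if, for every $k$,
\[
\nl(A[1:k,1:k]) \le \nl(A[:,1:k]) + \nl(A[1:k,:]^T).
\]
Table~\ref{tab:notation} lists the notation. All matrices have entries in a fixed, arbitrary field.

The proofs in~\cite{OJ} and~\cite{Darve} begin with the first column of $L$ and the first row of $U$. They distinguish four cases, according to whether $a_{11}$, the first row and the first column vanish. They must then follow the ranks of the three blocks, for every $k$, to show that the hypothesis survives the step.

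The simplest earlier proof that we know is a recent one by Okunev~\cite{Okunev}. It reduces $A$ by row and column elimination to a partial permutation matrix, the rank profile matrix of~\cite{DPS}. It shows that this reduction preserves both factorability and the ranks of all leading submatrices. It then solves the problem for partial permutation matrices, by a determinant argument in one direction and by sorting the ones in the other. Finally, it converts the count of ones back into ranks.

We work on $A$ itself and build the factors from the other end. If $A$ has rank $k+1$, the $k$-th inequality lets us lower the rank to $k$ by subtracting a rank-one matrix that vanishes in the first $k$ rows and columns. The first $k$ inequalities do not see this change, and the others hold for every matrix of rank $k$. So the hypothesis survives without any computation, and induction finishes the proof. The same dimension count gives necessity.

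\begin{table}[htbp]
\centering
\begin{tabular}{ll}
\toprule
$\rk(M)$, $\ran(M)$ & Rank and column space of $M$ \\
$\nl(M)$ & Number of columns of $M$ minus $\rk(M)$ \\
$M[i:j,\,k:l]$ & Rows $i$ to $j$ and columns $k$ to $l$; an omitted bound is no restriction \\
$A_k$, $C_k$, $R_k$ & The blocks $A[1:k,1:k]$, $A[:,1:k]$, $A[1:k,:]$ (empty for $k=0$) \\
$Z_k(M)$ & Space of the vectors in $\ran(M)$ whose first $k$ entries are zero \\
\bottomrule
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\paragraph{Sources of the ideas.}
Our contribution is the proof, and specifically the backward order of the induction. The criteria themselves are known. The rank-one subtraction is Wedderburn's rank reduction~\cite{Wedderburn}, whose use for constructing factorizations is developed in~\cite{CFG}. Truncating the sum of outer products to prove necessity is done in~\cite{Okunev}. The number $\rk(R_k)+\rk(C_k)-\rk(A_k)$ is known in completion theory as the least rank of a matrix with the same first $k$ rows and columns as $A$~\cite{Woerdeman}. Minimal completions and block LU factorizations are studied by Cohen~\cite{Cohen}. We know~\cite{Cohen} and the journal article~\cite{JO} only through~\cite{Okunev}, so the comparison above does not cover them. No result from any of these works is assumed below.

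\paragraph{Organization of paper.}
Section~\ref{sec:classical} recalls two textbook facts. Section~\ref{sec:main} proves the criterion (Theorem~\ref{thm:main}) and then refines it with sparsity bounds (Theorem~\ref{thm:sparse}). Section~\ref{sec:unit} deduces the unit triangular case.

\section{Classical results}\label{sec:classical}

A possibly rectangular matrix is lower triangular if its entry $(i,j)$ is zero whenever $i<j$. It is upper triangular if its transpose is lower triangular.

\begin{definition}
An \emph{LU factorization} of an $m\times n$ matrix $A$ is an identity $A=LU$ with $L$ lower triangular of size $m\times s$ and $U$ upper triangular of size $s\times n$, for some $s\ge0$. It is \emph{rank revealing} if $s=\rk(A)$.
\end{definition}

In terms of the columns $\ell_t$ of $L$ and the rows $u_t^T$ of $U$, this reads
\begin{equation}\label{eq:sum}
A=\sum_{t=1}^{s}\ell_tu_t^T,\qquad\text{where the first $t-1$ entries of $\ell_t$ and of $u_t$ are zero.}
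\end{equation}
Terms with $t>\min(m,n)$ vanish, and zero terms can be appended. For square $A$, the definition therefore agrees with the usual one, in which $L$ and $U$ are square.

We use two facts. The first is the rank-nullity theorem for the map that sends a vector of $\ran(M)$ to its first $k$ entries:
\begin{equation}\label{eq:dim}
\dim Z_k(M)=\rk(M)-\rk(M[1:k,:]).
\end{equation}
The second is that a vector outside a subspace is separated from it by a linear form: if $\ell\notin\ran(M)$, then some $y$ satisfies $y^TM=0$ and $y^T\ell=1$.

\section{The necessary and sufficient condition}\label{sec:main}

Two examples show the idea. The first matrix below has rank $2$. We can lower its rank without touching row~1 or column~1, and doing so gives a sum of the form~\eqref{eq:sum}:
\[
\begin{pmatrix}0&1&1\\0&1&2\\0&1&3\end{pmatrix}
-\begin{pmatrix}0\\1\\2\end{pmatrix}\begin{pmatrix}0&1&2\end{pmatrix}
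=\begin{pmatrix}1\\0\\-1\end{pmatrix}\begin{pmatrix}0&1&1\end{pmatrix}.
\]
In contrast, $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ keeps rank $2$ however its entry $(2,2)$ is changed, so it has no LU factorization.

\begin{property}\label{prop}
The $m\times n$ matrix $A$ satisfies, for $0\le k\le\min(m,n)$,
\[
\nl(A_k)\le\nl(C_k)+\nl(R_k^T). \tag{$N_k$}
\]
\end{property}

Condition $(N_0)$ reads $0\le0$ and is included for convenience. Note that $(N_k)$ involves only the first $k$ rows and the first $k$ columns of $A$.

\subsection{Dimension count}

\begin{lemma}\label{lem}
Let $0\le k\le\min(m,n)$.
\begin{enumerate}
\item[(a)] If $\rk(A)\le k$, then $(N_k)$ holds.
\item[(b)] If $\rk(A)>k$ and $(N_k)$ holds, then some vector of $Z_k(A)$ lies outside $\ran(C_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In terms of ranks, $(N_k)$ says that $\rk(R_k)+\rk(C_k)-\rk(A_k)\le k$. By~\eqref{eq:dim}, applied to $A$ and to $C_k$, this is the same as
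\[
\rk(A)-k\le\dim Z_k(A)-\dim Z_k(C_k).
\]
Both claims follow, because $Z_k(C_k)=Z_k(A)\cap\ran(C_k)$.
\end{proof}

\subsection{Necessary condition}\label{sec:necessary}

Suppose that $A$ has the form~\eqref{eq:sum}. The sum of the terms with $t\le k$ has rank at most $k$, so it satisfies $(N_k)$ by Lemma~\ref{lem}(a). It has the same first $k$ rows and columns as $A$. Hence $A$ satisfies $(N_k)$.

\subsection{Sufficient condition}

\begin{theorem}\label{thm:main}
A matrix $A$ over a field has an LU factorization if and only if it satisfies Property~\ref{prop}. In that case it has a rank revealing one.
\end{theorem}

\begin{proof}
Necessity was shown in Section~\ref{sec:necessary}. Assume Property~\ref{prop}. We obtain~\eqref{eq:sum} with $s=\rk(A)$ by induction on the rank. The zero matrix is the empty sum.

Let $\rk(A)=k+1$. By Lemma~\ref{lem}(b), there is a vector $\ell\in Z_k(A)$ outside $\ran(C_k)$. Choose $y$ with $y^TC_k=0$ and $y^T\ell=1$, and set
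\[
u^T=y^TA,\qquad A'=A-\ell u^T.
\]
The first $k$ entries of $\ell$ and of $u$ are zero, so $A'$ has the same first $k$ rows and columns as $A$. The range of $A'$ lies in that of $A$, and it misses $\ell$ because $y^TA'=0$. Thus the rank drops, and since $\ell u^T$ has rank at most one, $\rk(A')=k$.

Now $A'$ satisfies $(N_j)$ for $j\le k$ because $A$ does, and for $j>k$ by Lemma~\ref{lem}(a). By induction, $A'$ is a sum~\eqref{eq:sum} of $k$ terms. Adding $\ell u^T$ as term $k+1$ gives the required sum for $A$.
\end{proof}

This completes the proof of the criterion. The rest of the paper derives the further results of~\cite{Darve} from it.

\subsection{Sparsity of the factors}

Call a row of $A$ \emph{new} if it is not a linear combination of the rows before it, and define new columns in the same way. Every row is a combination of the new rows up to and including it, so the new rows form a basis of the row space. A particular choice of $\ell$ and $y$ in the induction above yields~\cite[Theorem~2.6]{Darve}.

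\begin{theorem}\label{thm:sparse}
Let $A$ be an $m\times n$ matrix of rank $r$ that satisfies Property~\ref{prop}. There exist a rank revealing factorization $A=LU$ and orderings $p=(p_1,\dots,p_m)$ of the rows and $q=(q_1,\dots,q_n)$ of the columns such that:
\begin{itemize}
\item For $i\le r$, row $p_i$ of $A$ is new, $p_i\ge i$, and $L[p_i,\,i+1:]=0$.
\item For $i>r$, row $p_i$ of $A$ is not new, $p_i\le i$, and $L[p_i,\,p_i:]=0$ if $p_i\le r$.
\item For $j\le r$, column $q_j$ of $A$ is new, $q_j\ge j$, and $U[j+1:,\,q_j]=0$.
\item For $j>r$, column $q_j$ of $A$ is not new, $q_j\le j$, and $U[q_j:,\,q_j]=0$ if $q_j\le r$.
\end{itemize}
Moreover, the reordered matrix $B=A[p,q]$ has the LU factorization $B=L[p,:]\,U[:,q]$, and $B[1:k,1:k]$ is invertible for $1\le k\le r$. The leading $r\times r$ blocks $L_r$ and $U_r$ of these two factors are invertible, and
\[
L[p,:]=B[:,1:r]\,U_r^{-1},\qquad U[:,q]=L_r^{-1}B[1:r,:].
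\]
\end{theorem}

\begin{proof}
Let $I$ index a set of $r$ rows that form a basis of the row space and include every new row of index less than $r$. Let $J$ be such a set for the columns. We claim that there are a rank revealing factorization $A=LU$ and orderings $p_1,\dots,p_r$ of $I$ and $q_1,\dots,q_r$ of $J$ with
\begin{equation}\label{eq:zeros}
L[p_i,t]=0\quad\text{and}\quad U[t,q_i]=0\qquad\text{for }i<t\le r.
\end{equation}

The claim is trivial for $r=0$. Let $r=k+1$. Restriction to the entries in $I$ is a bijection from $\ran(A)$ onto the space of vectors indexed by $I$. So $\ran(A)$ has a basis $(v_i)_{i\in I}$ in which $v_i$ is $1$ at $i$ and $0$ on the rest of $I$. The first $k$ rows of $A$ are combinations of the rows in $I$ of index at most $k$. Hence the $v_i$ with $i>k$ form a basis of $Z_k(A)$. By Lemma~\ref{lem}(b), one of them, $\ell=v_{p_r}$, lies outside $\ran(C_k)$.

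Expand $\ell$ in the columns indexed by $J$. Some column $q_r>k$ has a non-zero coefficient. So there is a $y$ with $y^T\ell=1$ that annihilates the columns in $J'=J\setminus\{q_r\}$. These include the new columns of index at most $k$, so $y^TC_k=0$.

Form $u$ and $A'$ as in the proof of Theorem~\ref{thm:main}. As shown there, $A'$ has rank $k$, satisfies Property~\ref{prop}, and shares its first $k$ rows and columns with $A$. It also shares the rows in $I'=I\setminus\{p_r\}$ and the columns in $J'$, because $\ell$ vanishes on $I'$ and $u$ vanishes on $J'$. The induction hypothesis therefore applies to $A'$, $I'$ and $J'$. Appending $\ell$, $u^T$, $p_r$ and $q_r$ proves the claim.

Now take for $I$ and $J$ the indices of all new rows and all new columns. Complete $p$ and $q$ by listing the remaining indices in increasing order, so that $p_i\le i$ for $i>r$. By~\eqref{eq:zeros}, $L_r$ is lower triangular. It is invertible, since $L_rU$ consists of $r$ independent rows of $A$. Thus $L[p_i,i]\ne0$ for $i\le r$, which forces $p_i\ge i$.

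For $i>r$, row $p_i$ of $A$ is a combination of earlier rows. The rows of $U$ are independent, so the same relation holds among the rows of $L$. The earlier rows of $L$ vanish from column $p_i$ on, and hence so does row $p_i$.

The statements about columns and about $U_r$ follow by transposing these arguments. The statements about $B$ follow from $B=L[p,:]\,U[:,q]$, since $L_r$ and $U_r$ are triangular and invertible.
\end{proof}

\section{Unit triangular factors}\label{sec:unit}

Because Theorem~\ref{thm:main} allows rectangular matrices, the existence criteria of~\cite[Theorem~3.1 and Corollary~3.2]{Darve} need no separate induction.

\begin{corollary}
Let $A$ be an $n\times n$ matrix. It has an LU factorization with $L$ square and unit lower triangular if and only if $\nl(A_k)=\nl(C_k)$ for $1\le k\le n$. It has one with $U$ square and unit upper triangular if and only if $\nl(A_k)=\nl(R_k^T)$ for $1\le k\le n$.
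\end{corollary}

\begin{proof}
Append the identity matrix to form the $n\times 2n$ matrix $\widehat A=\begin{pmatrix}A&I_n\end{pmatrix}$. Its rows are independent, so Property~\ref{prop} for $\widehat A$ says that $\nl(A_k)\le\nl(C_k)$ for all $k$. The reverse inequality always holds, so this is the first condition of the corollary.

If the condition holds, Theorem~\ref{thm:main} gives an LU factorization $\widehat A=L\begin{pmatrix}U&V\end{pmatrix}$ with $L$, $U$ and $V$ of size $n\times n$. Since $LV=I_n$, the diagonal part $D$ of $L$ is invertible, and $A=(LD^{-1})(DU)$ has the required form. Conversely, if $A=LU$ with $L$ unit lower triangular, then $\widehat A=L\begin{pmatrix}U&L^{-1}\end{pmatrix}$ is an LU factorization, so $\widehat A$ satisfies Property~\ref{prop}.

The second statement is the first one applied to $A^T$.
\end{proof}

\section{Conclusion}

The $k$-th nullity inequality is automatic for matrices of rank at most $k$. At rank $k+1$, it allows a rank-one term to be split off without changing the first $k$ rows and columns. These two observations prove the existence criterion over any field, together with its rank revealing form. The argument assumes exact arithmetic, and we make no claim about the cost or the numerical stability of the construction.

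\end{document}
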